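# Submodular Matchoid Secretary Problem with Shortlists: Breaking the Factor $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the submodular matchoid secretary problem with shortlists, the elements of a $p$-matchoid of rank $k$ arrive in random order. An algorithm decides irrevocably which elements to shortlist, and at the end it returns a feasible subset of the shortlist. Shadravan obtained a competitive ratio close to $1/(p+1)$, the guarantee of offline greedy. Later one-pass algorithms with near-linear memory have not gone beyond $1/p$ for large $p$, even with linear objectives and exhaustive search.

We give a polynomial-time algorithm with competitive ratio $(2-o(1))/p$ as $p\to\infty$, for every nonnegative submodular objective. For fixed $p$, its shortlist has size $O(k\log^3 n)$, and it runs as a one-pass streaming algorithm with a buffer of the same size. The ratio also exceeds the best published ratios of polynomial-time *offline* algorithms, which are about $1.22/p$ for submodular objectives and $1.44/p$ for linear ones.

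## 1 Introduction

Many selection problems ask for a set of large submodular value under several overlapping constraints. A $p$-matchoid models the case in which the constraints are matroids and each element takes part in at most $p$ of them. Examples are intersections of $p$ matroids and matchings in hypergraphs with edges of size $p$. For monotone objectives and streams in arbitrary order, the ratio $1/(4p)$ is attainable [7, 8].

**The shortlist model.** Agrawal, Shadravan and Stein [3] allowed a secretary algorithm to keep more elements than it may finally use. Under a cardinality constraint, this recovers the offline ratio $1-1/e$. Shadravan [23] extended the model to matroids and $p$-matchoids. With a shortlist of size $O(k)$, he obtained the ratio $\frac1{p+1}(1-e^{-(p+1)}-\epsilon-O(1/k))$.

**The factor $p$.** Buchbinder, Feldman, Liu and Sarkar [6] reached $1/(p+1)$ in one random-order pass, and $1/p$ for linear objectives, by searching the stored elements exhaustively. Aggarwal [2] reached $1/p$ for linear objectives in polynomial time, and slightly more than $1/(p+1)$ for monotone ones. He also proved that beating $1/p$ takes $\Omega(n)$ bits of memory if feasibility can be tested only through one oracle for the whole system.

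The model of [23] provides an oracle for each matroid. Such oracles are known to help when the memory is exponential in $k$ [11, 15]. Can they take us past $1/p$ with a shortlist of near-linear size? We show that they allow the ratio to be doubled.

### 1.1 Problem definition

A $p$-matchoid on a set $N$ of $n$ elements consists of matroids on subsets of $N$, with each element in at most $p$ of them. A set is *feasible* if its part in every matroid is independent. The objective $f:2^N\to\mathbb R_{\ge0}$ is submodular and need not be monotone. We write $\mathrm{OPT}$ for the largest value of a feasible set.

The algorithm knows $n$ and an upper bound $k\le n$ on the size of a feasible set. Elements arrive in uniformly random order, each with its name and the list of matroids containing it. The algorithm may query $f$ and the individual matroids on any set of elements it has seen. An element can enter the shortlist only when it arrives. The algorithm has *competitive ratio* $c$ if it returns a feasible subset of the shortlist with expected value at least $c\cdot\mathrm{OPT}$.

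### 1.2 Our Results

**Theorem 1.** *For every $\epsilon>0$ there is $p_0=2^{O(1/\epsilon)}$ such that the following holds for every fixed $p\ge p_0$. The submodular $p$-matchoid secretary problem with shortlists has a polynomial-time algorithm with competitive ratio $(2-\epsilon)/p$ and a shortlist of size $O_{p,\epsilon}(k\log^3 n)$.*

**Theorem 2.** *The same ratio is achieved in one pass over a random-order stream, with a buffer of size $O_{p,\epsilon}(k\log^3 n)$ and time $\mathrm{poly}(k,\log n)$ per element.*

An offline algorithm can shuffle its input, so we also obtain the following.

**Corollary 3.** *For fixed $p\ge p_0(\epsilon)$, nonnegative submodular maximization over a $p$-matchoid has a randomized polynomial-time $(2-\epsilon)/p$-approximation. This includes weighted $p$-matroid intersection.*

The table compares leading terms for large $p$. The offline entries are as reported in [6, Table 1].

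| Setting | Linear | Submodular |
|---|---|---|
| One random-order pass [2, 6, 23] | $1/p$ | $1/p$ |
| Offline, polynomial time [12] | $1.44/p$ | $1.22/p$ |
| **This paper: one pass, polynomial time** | $2/p$ | $2/p$ |

No polynomial-time algorithm achieves $(12+\epsilon)/p$ for large $p$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [19]. We do not claim that the constant 2 is optimal. Our result gives no improvement for small $p$. Unlike that of [23], our shortlist has logarithmic factors, and its hidden constant is exponential in $p\log p$.

The proof has three parts.

1. **A local search in which the heaviest eviction is nearly free.** Removing one element opens a place in up to $p$ matroids, so many incoming elements can share the cost of that removal. An exchange lemma lets them do so while controlling all their other evictions.
2. **Finding these groups online.** We sample elements, run the local search, and raise the sampling probability of the elements that it could have used. Either a sample makes progress, or a small recognizable set captures many useful optimal elements.
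3. **Using a short window of that set.** The local search inserts very few optimal elements. Its outcome therefore cannot depend much on which optimal elements were in the window.

### 1.3 Related Work

Lee, Sviridenko and Vondrák obtained, up to $\epsilon$, the ratio $1/p$ for monotone submodular objectives over $p\ge2$ matroids [17], and $2/p$ for unweighted matroid $p$-parity [18]. Ratios of order $2/p$ are also known for weighted set packing [4] and for monotone submodular objectives on $p$-exchange systems [22]. Those arguments rely on a fixed conflict structure, which general matroids lack. Singer and Thiery [20] improved the leading constant for weighted matroid intersection, and Feldman and Ward [12] did so for submodular objectives.

For one matroid, constant ratios are now known without a shortlist [1, 21]. For weighted matching in graphs, one random-order pass gives $1-\epsilon$ [10].

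We use several earlier ideas. The squared-weight potential is Berman's [4]. Processing randomly shifted weight classes from heavy to light follows [20], and solving widely separated classes separately follows Gupta and Peng [14]. Our search trees adapt the representative sets of Huang and Ward [15]. The reweighting and its sampling lemma go back to Clarkson [9] and Gärtner and Welzl [13]. Barbosa, Ene, Nguyen and Ward [24] exploit the fact that unused elements do not affect a run. Lemma 5 applies the symmetric exchange argument of Brualdi [25] in order of weight.

## 2 Algorithm description

We assume $n\ge2$ and ignore elements that are infeasible on their own. An element that lies in no matroid is given a private free matroid. The empty set is always a candidate output. Everywhere else we replace $f(\emptyset)$ by $0$, which preserves submodularity.

Let $h=1/\epsilon\ge10$ be an integer, and put
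$$W=2^h,\qquad K=2hW^2,\qquad L=K+hKW,\qquad m=\lceil\log_2(2p/\epsilon)\rceil,$$
$$\gamma=\epsilon/m,\qquad \delta=\epsilon\gamma/4,\qquad a=p^{-1/2},\qquad J=\lceil256h^2\ln p\rceil,\qquad \ell=\lceil\log_2n\rceil .$$
We prove the ratio $(2-O(\epsilon))/p$, which suffices after rescaling $\epsilon$. Terms $o(1)$ tend to zero as $p\to\infty$ for fixed $\epsilon$, uniformly in the instance. Each requirement that $p$ be large follows from an inequality $\mathrm{poly}(W,\log p)\le\sqrt p$. Thus $p_0=2^{O(1/\epsilon)}$ suffices.

**Windows.** We may assume that the elements have independent uniform arrival times in $[0,1]$, because the algorithm can generate the order statistics as it goes. At time $t$, a *window of rate $r$* is the interval $(t,t+r(1-t)]$. It contains each unread element independently with probability $r$.

The algorithm runs one *thread* for each guess $\tau$ of $\mathrm{OPT}$. Each thread has its own windows. We first describe a single thread.

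### 2.1 Tokens

The *grid weights* are $(4\tau/p)(1+\epsilon)^{-j}$ for integers $j\ge0$. Draw $\sigma$ uniformly from $\{0,\dots,mh-1\}$. For a grid weight $\omega$, write
$$\left\lfloor\log_2\frac{4\tau}{p\omega}\right\rfloor+\sigma=c\,mh+r\,h+d,\qquad 0\le r<m,\quad 0\le d<h .$$
We call $c$ the *layer*, $r$ the *stage*, and $(c,r)$ the *band* of $\omega$. The weight is *admissible* if $\omega\ge\epsilon\tau/k$, $d\ne0$ and $rh+d\ge m$. A fixed grid weight of at least $\epsilon\tau/k$ is admissible with probability at least $1-2\epsilon$. Admissible weights have three properties.

* **(W1)** Two weights in one band differ by a factor of at most $W$.
* **(W2)** Within a layer, a weight of an earlier stage is at least twice any weight of a later stage.
* **(W3)** A weight of layer $c$ is at least $2^{mj}$ times any weight of layer $c+j$.

A *token* $t$ is an element together with an admissible weight $w(t)$. Each layer gets its own copy of every matroid, defined on the tokens of that layer. Tokens with the same element are parallel in these *token matroids*. Each use of a token is treated as a fresh parallel copy. A set of tokens is *independent* if it is independent in all token matroids. Every token lies in at most $p$ of them.

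A set $T$ of tokens defines a vector on $N$ that gives each element the total weight of its tokens. We write $y+T$ for the sum of a vector $y$ and this vector, and $|y|$ for the sum of the entries of $y$. Call $y\ge0$ *valid* if
$$y(U)\le f(U)\qquad\text{for all }U\subseteq\operatorname{supp}y .$$
Validity is preserved when entries decrease, and it implies $f(\operatorname{supp}y)\ge|y|$. It can be tested by submodular function minimization [16].

A thread goes through the stages $r=0,\dots,m-1$, working on all layers at once. It maintains a valid independent set $S=F\cup A$. Here $F$ holds the frozen tokens of earlier stages and $A$ holds tokens of the current stage. **During a stage, the token matroids are contracted by $F$.** We denote the contracted matroids by $M_i$. In a statement about one matroid, sets are implicitly intersected with its ground set. We write $A_{\ge\theta}$ for the tokens of $A$ with weight at least $\theta$.

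### 2.2 Local search on a pool

A *labeled token* is a token $t$ of the current stage with a label $\lambda_i(t)$ for each $M_i$ containing it. Each label is $0$ or a weight of the band of $t$. It bounds the weight that $t$ may evict in $M_i$. The labeled token is *cheap* if
$$\sum_i\lambda_i(t)^2\le(1-\epsilon)\,w(t)^2 .$$

Let $s\in A$. A set $T$ of labeled tokens from the band of $s$ is *$s$-compatible* if
$$(A-s)_{\ge\theta}\cup\{t\in T:\lambda_i(t)<\theta\}\ \text{ is independent in }M_i \tag{1}$$
for every $i$ and every $\theta$ that is a weight of this band or $\infty$.

The local search keeps the set $A$ and a valid vector $y$. It has two kinds of moves.

* An *insertion* adds one token $t$ of the current stage such that $A+t$ is independent and $y+t$ is valid. We then write $T=\{t\}$.
* A *swap* takes $s\in A$ and an $s$-compatible set $T$ of $K$ cheap tokens such that $y+T$ is valid. In each $M_i$, extend $T$ greedily by the tokens of $A-s$ in order of decreasing weight, and let $D_i$ be the rejected tokens. The swap replaces $A$ by $\big((A-s)\setminus\bigcup_iD_i\big)\cup T$.

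Moves are ordered by layer, with the heaviest layer first. All remaining ties, here and below, are broken by fixed rules that do not depend on the pool.

> **Algorithm 1: a run on a pool $X\subseteq N$**
>
> 1. Start from a copy of $A$, and let $y$ be the vector of $F\cup A$.
> 2. If no move can be made with tokens of elements of $X$, stop. The run is *stuck*.
> 3. Make the first such move and set $y\leftarrow y+T$.
> 4. If the tokens added in this run have total weight at least $\delta\tau/p$, stop. The run *succeeds*. Otherwise return to step 2.

Evicted tokens stay in $y$ until the run ends.

### 2.3 The elements that a stuck run misses

Consider the final $A$ and $y$ of a stuck run, and fix $s\in A$. For each pair $j=(i,\theta)$, condition (1) is independence in a matroid on the labeled tokens with $\lambda_i<\theta$. Each labeled token lies in at least one and at most $p'=O_\epsilon(p)$ of these matroids.

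We build a *search tree* for $s$. A node is a pair $(T,G)$, where $T$ is a set of labeled tokens and $G=(G_j)_j$ has one set for each matroid $j$. All these sets are empty at the root. A cheap token $t$ from the band of $s$ *suits* the node if

* $y+T+t$ is valid, and
* $t\notin\operatorname{span}_j(T\cup G_j)$ for every matroid $j$ containing $t$.

If no token of an element of $X$ suits the node, it is an *empty leaf*. Otherwise the node *holds* the first such token $t$, and it has the following children:

* the node $(T+t,G')$, in which every $G'_j$ is empty;
* for each matroid $j$ containing $t$, the node obtained by adding $t$ to $G_j$, provided that afterwards the sets of $G$ have total size at most $p'L$.

The set $T$ of a node is $s$-compatible, and $y+T$ is valid. Since the run is stuck, $|T|<K$ at every node. The tree therefore has depth at most $K(p'L+1)$ and size $O_{p,\epsilon}(1)$.

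The run *misses* an element $e\in N$ if some token of $e$ could be added by an insertion or, with some labels, suits an empty leaf of some tree. Elements of $X$ are never missed. A successful run misses nothing.

### 2.4 The online algorithm

> **Algorithm 2: a round**
>
> Start with $\nu(e)=1/n$ for every element. An element becomes *marked* the first time that $\nu(e)\ge1$, and stays marked for the rest of the round.
>
> 1. Repeat $\ell$ times:
>    * Read a window of rate $a/\ell$. Shortlist each unmarked element $e$ in it independently with probability $\nu(e)$.
>    * Run Algorithm 1 on the elements just shortlisted.
>    * Multiply $\nu(e)$ by $8$ if the run misses $e$, and by $1/2$ otherwise.
> 2. Read a window of rate $a$, shortlist its marked elements, and run Algorithm 1 on them.
>
> As soon as a run succeeds, its final set replaces $A$ and the round *succeeds*. Stuck runs leave $A$ unchanged. If all runs are stuck, the round *fails*.

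The values $\nu(e)$ are not stored. When $e$ arrives, its value and its mark are computed from the earlier runs of the round.

> **Algorithm 3: the main algorithm**
>
> 1. Throughout the stream, shortlist each element whose singleton value exceeds all earlier ones.
> 2. Read a window of rate $a$, and let $v$ be the largest singleton value in it. If $v>0$, start a thread for each $\tau=2^jv$ with $0\le j\le\log_2(4k/a)$.
> 3. In each stage, a thread starts with $A=\emptyset$ and performs rounds until $J$ consecutive rounds fail. It then moves $A$ into $F$. If $w(S)\ge4\tau/p$ after some round, the thread *halts* at once.
> 4. Each thread merges the layers of its final $S$, heaviest first. Let $I$ be the feasible set built so far. In each original matroid, extend $I$ greedily by the tokens of the next layer. Drop the tokens rejected in any matroid, and add the elements of the others to $I$.
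> 5. Return the best of the merged sets, the best singleton, and $\emptyset$.

## 3 Preliminaries

**Lemma 4** ([5, Lemma 2.2]). *Let $g$ be nonnegative and submodular. Let $Z$ be a random set that contains each element with probability at most $\eta$, not necessarily independently. Then $\mathbb E\,g(Z)\ge(1-\eta)g(\emptyset)$.*

The *nullity* of a set in a matroid is $\operatorname{null}(U)=|U|-\operatorname{rank}(U)$. It is monotone and supermodular, and adding one element raises it by at most one.

**Lemma 5.** *Let $A$ and $Q$ be disjoint independent sets of a matroid, with positive weights on $A$. There are a partition $Q=Q^0\cup Q^1$ and an injection $\pi:Q^1\to A$ such that:*

1. *$A_{\ge\theta}\cup Q^0\cup\{o\in Q^1:w(\pi(o))<\theta\}$ is independent for every $\theta$;*
2. *$|\{o\in Q^1:w(\pi(o))\ge\theta\}|=\operatorname{null}(A_{\ge\theta}\cup Q)$ for every $\theta$;*
3. *$(A-\pi(o)+o)\cup Q^0$ is independent for every $o\in Q^1$.*

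*Proof.* Let $Q^0\subseteq Q$ be maximal such that $A\cup Q^0$ is independent, and contract $Q^0$. Now $A$ and $Q^1=Q\setminus Q^0$ are independent, and $A$ spans $Q^1$.

Start with $I=Q^1$, and process each $s\in A$ in order of decreasing weight. If $I+s$ is independent, add $s$. Otherwise $I+s$ contains a unique circuit, whose other elements span $s$. Since $s\notin\operatorname{span}(A-s)$, one of these elements $o$ lies outside $\operatorname{span}(A-s)$. Necessarily $o\in Q^1$. Set $\pi(o)=s$ and replace $I$ by $I+s-o$. This choice gives property 3.

At all times, $I$ is a basis of the union of $Q^1$ and the processed part of $A$. At the end $I\supseteq A$, so no element of $Q^1$ remains and $\pi$ is defined everywhere. Properties 1 and 2 follow by looking at $I$ just after $A_{\ge\theta}$ has been processed. ∎

Let $A$ and $Q$ be independent sets of tokens of the current stage. Apply Lemma 5 in each $M_i$, obtaining $Q_i^1$ and $\pi_i$. If $o\in Q_i^1$, we say that $o$ has a *conflict* in $M_i$, with $\pi_i(o)$. The *price* of $o$ and the *cost* of $Q$ are
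$$c(o)=\sum_{i:\,o\in Q^1_i}w(\pi_i(o)),\qquad \operatorname{cost}_A(Q)=\sum_{o\in Q}c(o)=\sum_i\int_0^\infty\operatorname{null}_i(A_{\ge\theta}\cup Q)\,d\theta .$$
For fixed $Q$, the price of $o$ depends only on the part of $A$ in the layer of $o$. Property 1 and the integral formula give
$$\operatorname{cost}_A(Q')\le\sum_{o\in Q'}c(o)\qquad\text{for all }Q'\subseteq Q. \tag{2}$$
The integral formula also gives, for any other independent set $A'$,
$$\operatorname{cost}_{A'}(Q)\le\operatorname{cost}_A(Q)+p\,w(A'\setminus A). \tag{3}$$

## 4 Analysis of the algorithm

### 4.1 The number of rounds and the size of the shortlist

Every run starts with $w(S)<4\tau/p$. Thus a stuck run ends with
$$w(A)\le|y|<5\tau/p, \tag{4}$$
and any run adds tokens of total weight at most $(1+4K)\tau/p$.

Let $\phi(t)=w(t)^2/u$, where $u$ is the largest weight in the band of $t$. By (W1), $w(t)/W\le\phi(t)\le w(t)$.

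**Lemma 6.** *A move keeps $A$ independent and raises $\phi(A)$ by at least $\epsilon\,w(T)/(2W)$.*

*Proof.* This is clear for insertions. In a swap, $T$ is independent by (1) with $\theta=\infty$, so the new set is independent. For each weight $\theta$ of the band, (1) gives
$$|(D_i)_{\ge\theta}|=\operatorname{null}_i\big((A-s)_{\ge\theta}\cup T\big)\le|\{t\in T:\lambda_i(t)\ge\theta\}| .$$
Hence $\sum_{d\in D_i}w(d)^2\le\sum_{t\in T}\lambda_i(t)^2$. As the tokens are cheap, $\sum_i\phi(D_i)\le(1-\epsilon)\phi(T)$. Moreover, $\phi(s)\le W^2\phi(T)/K=\epsilon\phi(T)/2$. The gain is therefore at least $\epsilon\phi(T)/2$. ∎

Consequently, a stage has at most $B=8W/(\epsilon\delta)$ successful rounds that do not halt the thread. A thread performs at most $m(B+1)J=O_\epsilon(\log^3p)$ rounds. It finishes by time
$$\eta=\big(1+2m(B+1)J\big)a=o(1).$$

**Lemma 7.** *Let $e\notin X$, and compare runs on $X$ and $X+e$ from the same state. If the run on $X+e$ adds no token of $e$, the runs are identical. If it adds no token of $e$ in layers $0,\dots,c$, the runs make the same moves in those layers.*

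*Proof.* A move that is first for $X+e$ and does not use $e$ is also first for $X$. If $X+e$ has no move in some layer, neither does $X$. This proves the first claim. A move leaves the other layers unchanged and only increases $y$, so it cannot enable a move in another layer. The layers are thus treated in order, which gives the second claim. ∎

**Lemma 8.** *There is $C=O_{p,\epsilon}(1)$ with the following property. If $X$ contains each element $e$ independently with probability $x_e$, then*
$$\sum_ex_e\Pr[\text{the run on $X$ misses }e]\le Ck .$$

*Proof.* Let $U(X)$ be the set of elements that have a token added by the run or, if it is stuck, held in a search tree. Tokens weigh at least $\epsilon\tau/k$, so there are $O_{p,\epsilon}(k)$ added tokens and trees. Thus $|U(X)|\le Ck$ for a suitable $C\ge1$.

We claim that if the run on $X$ misses $e$, then $e\in U(X+e)$. Otherwise the runs on $X$ and $X+e$ are identical by Lemma 7. Their trees are then identical too, by induction on depth. So the run on $X+e$ misses an element of its own pool, which is impossible.

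The sum is therefore at most $\sum_ex_e\Pr[e\in U(X+e)]=\mathbb E|U(X)|$. ∎

**Proposition 9.** *The expected size of the shortlist is $O_{p,\epsilon}(k\log^3n)$.*

*Proof.* Fix a round. In iteration $j$ of step 1, an unread unmarked element is shortlisted with probability $x_e=a\nu(e)/\ell$. Let $\mu_j$ be the sum of these probabilities, with $\mu_j=0$ if the round has ended. Then $\mu_1\le1$, and Lemma 8 gives
$$\mathbb E\mu_{j+1}\le\tfrac12\mathbb E\mu_j+8Ck .$$
So step 1 shortlists at most $16Ck\ell$ elements in expectation.

An unread element that becomes marked in an iteration was missed and had $x_e\ge a/(8\ell)$. By Lemma 8, an iteration marks at most $8Ck\ell/a$ such elements in expectation. So step 2 shortlists at most $8Ck\ell^2$ elements in expectation.

There are $O_p(\log n)$ threads, each with $O_{p,\epsilon}(1)$ rounds. The singleton rule adds at most $1+\ln n$ elements in expectation. ∎

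To make this a worst-case bound, we *abort* and return $\emptyset$ if the shortlist would exceed $1/\epsilon$ times the bound of Proposition 9. This has probability at most $\epsilon$. We analyze the algorithm without aborting, and account for this event at the end.

### 4.2 The targets

Let $O$ be an optimal set. If $\emptyset$ or a singleton has value at least $2\,\mathrm{OPT}/p$, the theorem follows at once. Assume otherwise.

Let $V$ consist of $O$ and all elements that arrive by time $\eta$. Every pool lies in $V$. For nonempty $U\subseteq O$, define
$$g(U)=\min\{f(Z):U\subseteq Z\subseteq V\},$$
and let $g(\emptyset)=0$. This function is monotone. It is submodular, as one sees by taking the union and intersection of two minimizers.

Order $O$ arbitrarily, and let $b(o)\ge0$ be the marginal value of $o$ under $g$ with respect to its predecessors. Then
$$b(U\cap O)\le f(U)\ \text{ for all }U\subseteq V,\qquad b(o)\le f(\{o\})<2\,\mathrm{OPT}/p . \tag{5}$$
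Also $b(O)=g(O)\le\mathrm{OPT}$. Lemma 4, applied to $Z\mapsto f(O\cup Z)$, gives
$$\mathbb E\,b(O)\ge(1-\eta)\mathrm{OPT}. \tag{6}$$

The vector $b$ depends only on the arrival times outside $O$. By (6), $b(O)\ge\mathrm{OPT}/2$ with probability at least $1-2\eta$. **Until the last step of the proof, we condition on arrival times outside $O$ for which this holds.** The times in $O$ remain independent and uniform.

By (5) and Chebyshev's inequality, the first window contains $b$-weight at least $a\,\mathrm{OPT}/4$ with probability at least $1-16/(ap)$. In that case $a\,\mathrm{OPT}/(4k)\le v\le\mathrm{OPT}$, so some thread has
$$\tau\le\mathrm{OPT}<2\tau .$$
We condition on such a first window and study this thread.

For each $o\in O$ with $b(o)>0$, round $b(o)/(1+2\epsilon)$ down to a grid weight $w(o)$. If this weight is admissible, call the resulting token a *target*. We use the same letter for a target and its element. Rounding loses at most $3\epsilon\,\mathrm{OPT}$, and the weights below $\epsilon\tau/k$ sum to at most $\epsilon\,\mathrm{OPT}$. Hence
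$$\mathbb E_\sigma\,w(\text{targets})\ge b(O)-6\epsilon\,\mathrm{OPT}. \tag{7}$$

The next lemma shows that a vector of small weight leaves room for almost all targets.

**Lemma 10.** *Let $y$ be valid and supported in $V$, and let $Q$ be a set of targets. There is $Q'\subseteq Q$ with $w(Q\setminus Q')\le|y|/\epsilon$ and the following property. Whenever $x\ge0$ is supported in $V$ and $y+x$ is valid, the targets $o\in Q'$ for which $y+x+o$ is not valid have total weight at most $|x|/\epsilon$.*

*Proof.* Suppose that $D$ maximizes $u(D)-f(D)$ over the subsets of some ground set, for a vector $u$. Then $u(D)\ge f(D)$, and every subset $U$ of that ground set satisfies
$$f(U)-f(U\cap D)\ge f(U\cup D)-f(D)\ge u(U\setminus D). \tag{8}$$

First take the ground set $V$ and $u(U)=y(U)+(1+\epsilon)w(U\cap Q)$. By (5), $u(D)\ge f(D)\ge(1+2\epsilon)w(D\cap Q)$. Hence $w(D\cap Q)\le|y|/\epsilon$. Put $Q'=Q\setminus D$.

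Given $x$, let $V'=\operatorname{supp}(y+x)\cup Q'$. For $U\subseteq V'$, we have $U\cap D\subseteq\operatorname{supp}(y+x)$, so $f(U\cap D)\ge y(U\cap D)$. With (8), this yields
$$f(U)\ge y(U)+(1+\epsilon)w(U\cap Q'). \tag{9}$$

Now take the ground set $V'$ and $u'(U)=(y+x)(U)+w(U\cap Q')$, with maximizer $D'$. From $u'(D')\ge f(D')$ and (9), we get $w(D'\cap Q')\le|x|/\epsilon$.

Let $o\in Q'\setminus D'$ and $U\subseteq\operatorname{supp}(y+x)\cup\{o\}$. Then $U\cap D'\subseteq\operatorname{supp}(y+x)$. Validity and (8) give
$$f(U)\ge(y+x)(U\cap D')+u'(U\setminus D')\ge(y+x+o)(U).$$
So $y+x+o$ is valid. ∎

The analysis maintains a set of *live* targets whose union with $F$ is independent. Initially all targets are live. This set changes only between stages, as described in Section 4.5.

### 4.3 A stuck run misses the targets of low cost

**Lemma 11.** *Let a run be stuck, with final set $A$. Let $Q$ be a set of live targets of the current stage, none of which is missed. If $\operatorname{cost}_A(Q)\le(2-3\epsilon)w(Q)$, then*
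$$w(Q)\le\Lambda\tau/p,\qquad\text{where }\Lambda=10h(h+5W^2L).$$

*Proof.* Compute prices for $A$ and $Q$. By Markov's inequality, the targets with $c(o)\le(2-2\epsilon)w(o)$ have weight at least $\epsilon w(Q)/2$. Apply Lemma 10 to these targets and the final vector $y$. This gives a set $Q'$ with
$$w(Q')\ge\epsilon w(Q)/2-|y|/\epsilon. \tag{10}$$
Taking $x=0$ shows that $y+o$ is valid for each $o\in Q'$. So each $o\in Q'$ has a conflict, since otherwise it could be inserted and would be missed.

*Step 1: grouping.* For $o\in Q'$, choose a heaviest conflict. Say that it is with $s(o)$ and lies in the matroid $M_{i(o)}$. Give $o$ the label $w(\pi_i(o))$ in each other matroid where it has a conflict, and the label $0$ elsewhere. With $z=w(s(o))$, we have
$$\sum_i\lambda_i(o)^2\le z\,(c(o)-z)\le c(o)^2/4\le(1-\epsilon)w(o)^2 .$$
Thus $o$ is cheap.

The *group* of $s\in A$ is $\{o\in Q':s(o)=s\}$. We will show that each group has fewer than $5WL$ members. Then (W1) gives $w(Q')\le5W^2L\,w(A)$, and the lemma follows from (4) and (10).

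*Step 2: a compatible set.* Suppose that the group of $s$ has at least $5WL$ members. Their matroids $M_{i(o)}$ are distinct, because each $\pi_i$ is injective. By (W1), each member has at most $2W$ conflicts.

Join two members if one has a conflict in the matroid chosen for the other. This graph has average degree at most $4W$. By Turán's theorem, it contains a set $P$ of $L$ pairwise nonadjacent members.

We check that $P$ is $s$-compatible. If $i=i(o)$ for some $o\in P$, no other member of $P$ has a conflict in $M_i$. Then $(A-s)\cup P$ is independent in $M_i$ by property 3 of Lemma 5. In every other matroid, the labels are exactly the weights of the conflicts, and (1) follows from property 1.

*Step 3: a walk in the search tree of $s$.* We maintain a set $P_T\subseteq P$ of size $L-|T|$ whose disjoint union with $T$ is $s$-compatible. At the root, take $P_T=P$.

Suppose that we reach a node $(T,G)$ in which all $G_j$ are empty. By Lemma 10 and (W1), at most $hKW$ members $o\in P$ make $y+T+o$ invalid. Since $|P_T|>L-K=hKW$, we can fix $o\in P_T$ for which $y+T+o$ is valid. Put $Z=T\cup(P_T-o)$.

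While $T$ stays the same, we maintain that each $G_j$ is independent in matroid $j$ and lies in $\operatorname{span}_j(Z)$. Then $o$ suits the current node. As $o$ is not missed, the node holds some token $t$. There are two cases.

* If $t\in\operatorname{span}_j(Z)$ for some matroid $j$ containing $t$, move to the child that adds $t$ to $G_j$. This set stays independent because $t$ suits the node. The child exists because $\sum_j|G_j|\le\sum_j\operatorname{rank}_j(Z)\le p'L$ still holds.
* Otherwise $Z+t$ is $s$-compatible. Move to the child with the set $T+t$, and put $P_{T+t}=P_T-o$.

This walk never ends, although the tree is finite. The contradiction proves the bound on the groups. ∎

### 4.4 Progress in a round

A *witness* for the current set $A$ is a set $Q$ of live, unread targets of the current stage such that
$$w(Q)\ge\gamma\tau\qquad\text{and}\qquad\operatorname{cost}_A(Q')\le(2-5\epsilon)w(Q')\ \text{ for all }Q'\subseteq Q .$$

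**Lemma 12.** *If there is a witness at the start of a round, then the round succeeds with probability at least $\epsilon^2/256$, conditioned on the past.*

*Proof.* Fix a witness $Q$. A stuck run adds weight less than $\delta\tau/p$. By (3) and $\delta=\epsilon\gamma/4$, its final set $A'$ satisfies
$$\operatorname{cost}_{A'}(Q')\le(2-4\epsilon)w(Q')\qquad\text{for all }Q'\subseteq Q\text{ with }w(Q')\ge w(Q)/4. \tag{11}$$

*Step 1 of the round marks half of the witness.* Suppose that all $\ell$ runs are stuck. For large $p$, we have $\Lambda/p<\gamma/4$. By (11) and Lemma 11, each run misses more than three quarters of $Q$ by weight. So the targets missed by at least half of the runs have weight at least $w(Q)/2$. Each of them ends with
$$\nu\ge8^{\ell/2}\,2^{-\ell/2}/n\ge1$$
and is marked.

The expected weight of $Q$ read during step 1 is at most $a\,w(Q)$. With probability at least $1-4a\ge1/2$, at most $w(Q)/4$ is read. In that event, either the round has already succeeded, or the marked unread targets of $Q$ form a set $Q^*$ of weight
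$$\Omega:=w(Q^*)\ge w(Q)/4\ge\gamma\tau/4 .$$
Condition on a history of the second kind. It suffices to show that step 2 then succeeds with probability $\xi\ge\epsilon^2/128$.

*Step 2 of the round makes progress.* Let $X$ be its pool, and let $A'(X)$ be the final set of its run, whether or not the run succeeds. Compute prices for $A'(X)$ and the whole of $Q^*$, and put
$$Y(X)=\{o\in Q^*:c(o)\le(2-3\epsilon)w(o)\}.$$

If the run is stuck, then (11) and Markov's inequality give $w(Y(X))\ge\epsilon\Omega/2$. In that case no element of $X$ is missed, so (2) and Lemma 11 also give $w(X\cap Y(X))\le\Lambda\tau/p$. We show that these two bounds cannot almost always hold together.

Each $o\in Q^*$ lies in $X$ independently with probability $a$. Let $E_o$ be the event that the run on $X\cup\{o\}$ adds a token of the element $o$ in the layer of the target $o$ or in a heavier layer. This event is independent of whether $o\in X$. Outside $E_o$, Lemma 7 shows that $o$ has the same price for the pools $X\cup\{o\}$ and $X\setminus\{o\}$. Therefore
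$$\Pr[o\in X\cap Y(X)]=a\Pr[o\in Y(X\cup\{o\})]\ge a\Pr[o\in Y(X)]-\Pr[o\in X\text{ and }E_o].$$

If $o\in X$ and $E_o$ holds, the run on $X$ adds a token of $o$ with weight at least $w(o)/W$. Multiplying by $w(o)$ and summing over $Q^*$ gives
$$\mathbb E\,w(X\cap Y(X))\ge(1-\xi)\frac{\epsilon a\Omega}2-\frac{W(1+4K)\tau}p. \tag{12}$$

For large $p$,
$$\mathbb E\big[w(X\cap Q^*)^2\big]\le(a\Omega)^2+a\Omega\cdot4\tau/p\le2(a\Omega)^2.$$
Using the Cauchy–Schwarz inequality on the event of success, we obtain
$$\mathbb E\,w(X\cap Y(X))\le\frac{\Lambda\tau}p+\sqrt{2\xi}\;a\Omega. \tag{13}$$

Since $a\Omega\ge\gamma\tau/(4\sqrt p)$, the two multiples of $\tau/p$ in (12) and (13) sum to at most $\epsilon a\Omega/8$ for large $p$. If $\xi\le1/2$, it follows that $\sqrt{2\xi}\ge\epsilon/8$. In all cases $\xi\ge\epsilon^2/128$. ∎

### 4.5 Proof of Theorem 1

*No stage ends with a witness.* A witness at the end of a stage was also a witness at the start of each of its last $J$ rounds. The set $A$ takes at most $B+1$ values at the starts of rounds in one stage. By Lemma 12, the probability that some stage ends with a witness is at most
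$$m(B+1)(1-\epsilon^2/256)^J\le m(B+1)/p=o(1).$$
Assume that this does not happen, and for now that the thread does not halt.

*The contribution of one stage.* Let $A$ be the final set of a stage, and let $Q$ be the live targets of this stage that are still unread. Compute prices for $A$ and $Q$. By (2), the targets with $c(o)\le(2-5\epsilon)w(o)$ would form a witness if their weight were at least $\gamma\tau$. Hence
$$\operatorname{cost}_A(Q)\ge(2-5\epsilon)\big(w(Q)-\gamma\tau\big). \tag{14}$$

Let $R$ be the live targets of later stages, and let $A_i$ be the part of $A$ in $M_i$. Both $A$ and $Q\cup R$ are independent. By supermodularity,
$$\operatorname{null}_i(A\cup Q)+\operatorname{null}_i(A\cup R)\le\operatorname{null}_i(A\cup Q\cup R)\le|A_i| .$$
The image of $\pi_i$ has size $\operatorname{null}_i(A\cup Q)$. We can therefore make $A\cup R$ independent in $M_i$ by *killing* at most one target of $R$ for each token of $A_i$ outside that image. By (W2), such a token weighs at least twice as much as the killed target. Summing over $i$ gives
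$$\operatorname{cost}_A(Q)+2w(\text{killed targets})\le\sum_iw(A_i)\le p\,w(A). \tag{15}$$
The survivors in $R$ are the live targets for the next stage. They are independent together with the new frozen set, as required.

*Summing over stages.* Every target is read by time $\eta$, is killed, or belongs to the set $Q$ of its stage. Since $m\gamma=\epsilon$, inequalities (14) and (15) give
$$p\,w(S)\ge(2-5\epsilon)\Gamma, \tag{16}$$
where
$$\Gamma=w(\text{targets})-w(\text{targets arriving by time }\eta)-\epsilon\,\mathrm{OPT}.$$
We have $\Gamma\le\mathrm{OPT}<2\tau$, so (16) also holds if the thread halts.

*Merging.* When a layer is merged into $I$, at most $p|I|$ of its tokens are dropped. By (W3), the total dropped weight is at most
$$\sum_{t\in S}p\,w(t)\sum_{j\ge1}2^{-mj}\le\epsilon\,w(S).$$
The remaining tokens form a valid vector with feasible support. So the output has value at least $(1-\epsilon)w(S)$.

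*Taking expectations.* We now remove all conditioning. The events on which we conditioned fail with probability $o(1)$, and we put $\Gamma=0$ when they fail. The vector $b$ is independent of the arrival times in $O$. Hence the targets arriving by time $\eta$ have expected weight at most $\eta\,\mathrm{OPT}$. With (6) and (7), this gives
$$\mathbb E\,\Gamma\ge(1-7\epsilon-o(1))\,\mathrm{OPT}.$$

With probability at most $\epsilon+o(1)$, the algorithm aborts or some stage ends with a witness. Since $\Gamma\le\mathrm{OPT}$ and $f\ge0$, the expected value of the output is at least
$$(1-\epsilon)(2-5\epsilon)(1-8\epsilon-o(1))\frac{\mathrm{OPT}}p=(2-O(\epsilon))\frac{\mathrm{OPT}}p .$$
The size of the shortlist was bounded in Section 4.1. The running time is bounded in the next section. ∎

## 5 Streaming

As in [3, 23], the buffer size counts stored elements. For our algorithm, the same bound covers all the data retained between arrivals.

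*Proof of Theorem 2.* Algorithm 3 queries only the arriving element and elements of the shortlist. Besides the shortlist, each thread retains its set $S$ and a few counters. It also retains the final states and search trees of at most $\ell$ stuck runs from its current round. Each of these has size $O_{p,\epsilon}(k)$. The total is $O_{p,\epsilon}(k\log^3n)$ elements and numbers.

A run makes $O_{p,\epsilon}(k)$ moves. The first available move is found by enumerating the $K$-tuples of labeled tokens of the pool, and $K$ depends only on $\epsilon$. Compatibility and span are tested with the oracles of the individual matroids. A validity test minimizes a submodular function on $O_{p,\epsilon}(k)$ elements, which takes strongly polynomial time [16].

To compute the value $\nu(e)$ and the mark of an arriving element, the algorithm makes $\mathrm{poly}(k,\log n)$ such tests. Thus, for fixed $p$ and $\epsilon$, both the time per element and the temporary workspace are $\mathrm{poly}(k,\log n)$. The ratio is that of Theorem 1. ∎
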